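\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\DeclareMathOperator{\da}{DA}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Equality at every level: counting the Rawlsian equitable allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many allocations are Rawlsian equitable and how they treat the agents. Suppose $n$ agents have independent, uniformly random preferences over $n$ objects, and fix any tie-breaking profile. We prove a law of large numbers: with high probability there are $(\gamma_n+o(1))n^2$ equitable allocations, where $\gamma_n$ is deterministic and lies between a positive absolute constant and $1$. When all objects share one tie-breaking order, $\gamma_n$ converges to an explicit constant, approximately $0.24$. With high probability, all equitable allocations follow one rank distribution, indexed by the mean rank, under which agents are on average within $3/2$ positions of a common rank. The mean ranks themselves are asymptotically uniform between $0$ and $n$. In these markets, Rawlsian equity enforces equality and is indifferent to the level at which it is achieved.
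\end{abstract}

\section{Introduction}

Two children are to share a drum and a kite. The first wants the drum and the second wants the kite. We can treat them equally by giving each the toy she wants, or by giving each the toy she does not want. A principle that approves of both arrangements invites the levelling-down objection (Parfit, 1997).

Rawlsian equity, introduced by Ekici, Ertemel, and Yenmez (2026), approves of both. It upholds an agent's objection against the holder of an object when she envies the holder and ranks the object lower than the holder does, with equal ranks settled by a tie-breaking order. In the second arrangement, each child ranks the toy she covets first and its holder ranks it second, so neither objection succeeds. Ekici, Ertemel, and Yenmez show that the equitable allocations form a lattice, and they study its best element. But a fairness notion endorses every allocation that satisfies it. How many does this one endorse, and what are they like?

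We first show that the lattice always extends to the bottom of some agent's list. At every preference profile, the rank of the worst-off agent takes every value from its value under deferred acceptance up to $n$ (Proposition~\ref{prop:down}).

Our main results concern independent, uniformly random preferences and an arbitrary fixed tie-breaking profile. Although Rawlsian equity only compares two agents at one object, it forces near-equality across the market. With high probability, the mean rank of every equitable allocation determines its rank distribution up to a vanishing error, and agents are on average within $3/2$ positions of a common rank (Theorem~\ref{thm:shape}).

The common rank, however, can be almost anything. The number of equitable allocations has order $n^2$ and is concentrated around its expectation, and their mean ranks are asymptotically uniform between $0$ and $n$ (Theorem~\ref{thm:count}). Under a common tie-breaking order, we identify the constant: there are about $0.24\,n^2$ equitable allocations (Theorem~\ref{thm:constant}). To first order, an equitable allocation chosen at random has the same expected mean rank as an allocation that ignores preferences. Of two chosen at random, one is with high probability strictly better for every agent (Corollary~\ref{cor:random}).

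The proofs rest on an exact identity. If preference lists may contain repetitions, then the expected number of equitable allocations with a given rank distribution does not depend on the tie-breaking profile, and it equals a probability in the coupon collector's problem. Removing the repetitions produces the constant. For concentration, we compare pairs of nearby allocations with a P\'olya urn, and we show that distant parts of the lattice are almost uncorrelated.

Two lines of research are closest to ours. The first counts stable matchings. When both sides have independent uniform preferences, Pittel (1989), starting from a formula of Knuth (1976), shows that the expected number is asymptotic to $e^{-1}n\ln n$. Lennon and Pittel (2009) estimate the second moment and deduce that this order is attained with probability bounded away from zero. Hoffman, Levy, and Mossel (2023) find exponentially many stable matchings under Mallows preferences. We share the first- and second-moment strategy of Pittel and of Lennon and Pittel. Their formulas require the two sides to be independent, whereas Rawlsian priorities are a function of the agents' preferences. The use of coupon collecting to study deferred acceptance goes back to Wilson (1972).

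The second line is Robin Hood hashing (Celis, Larson, and Munro, 1985), which awards a contested cell to the key that has made more probes. Its insertion procedure is deferred acceptance with Rawlsian priorities. The recursion in Theorem~\ref{thm:shape} was found for it by Celis (1986). Mitzenmacher (2014) proves concentration, and Devroye, Morin, and Viola (2004) bound the longest probe sequence, when a fixed fraction of cells is empty. Poblete and Viola (2016) bound the variance of the limiting distribution. These results concern the single allocation that insertion constructs. Our contribution here is that the same recursion governs all equitable allocations simultaneously. Finally, P\'apai (2026) studies rules with Rawlsian priorities from a different angle, asking how long a report must be to obtain a given object.

\section{The model}

\subsection{Preliminaries}

There is a set $N$ of $n$ agents and a set $O$ of $n$ objects. A profile $P$ gives each agent a strict ordering of $O$, and an \textbf{allocation} is a bijection $\mu:N\to O$. Let $r_i$ be the position of $\mu(i)$ in agent $i$'s ordering, with $1$ the best. The \textbf{total rank} is $T=\sum_i r_i$ and the \textbf{mean rank} is $\bar r=T/n$. For $k\ge1$, put
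\[
A_k=|\{i:r_i\ge k\}|,\qquad V_k=\sum_{j\ge k}A_j=\sum_i(r_i-k+1)_+ .
\]
Either sequence determines the other, and we call either one the \textbf{rank distribution}. Note that $V_1=T$.

\subsection{Rawlsian equity}

A \textbf{tie-breaking profile} $\pi$ specifies an order $\pi_o$ of the agents for each object $o$. It is \textbf{common} if these orders coincide. Agent $i$ has \textbf{higher priority} than agent $j$ for $o$ if $o$ appears later in $i$'s ordering than in $j$'s, or if it appears at the same position and $i$ precedes $j$ in $\pi_o$.

\begin{definition}[Rawlsian equity]
An allocation is \textbf{Rawlsian equitable}, or simply \textbf{equitable}, if no agent prefers to her own object one for which she has higher priority than its holder.
\end{definition}

We use Theorem 2 of Ekici, Ertemel, and Yenmez (2026). There is an equitable allocation $\da(P)$ that every agent weakly prefers to all other equitable allocations. Moreover, giving each agent the better of her objects under two equitable allocations produces an equitable allocation, their \textbf{join}.

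In a \textbf{random market}, $\pi$ is fixed and the agents' orderings are independent and uniform. Limits are taken as $n\to\infty$, inequalities in the proofs are asserted for large $n$, and all estimates are uniform in $\pi$.

\section{Results}

\subsection{Levelling down}

The \textbf{worst rank} of an allocation is $\max_i r_i$.

\begin{proposition}[Levelling down]\label{prop:down}
For every $P$ and $\pi$, the worst ranks of the equitable allocations are exactly the integers from the worst rank of $\da(P)$ to $n$.
\end{proposition}

\begin{proof}
We eliminate rotations, as in Irving and Leather (1986). Let $\mu$ be equitable with worst rank $R<n$. Every agent has higher priority for her $(R+1)$st choice than its holder. Let $s(i)$ be the first object after $\mu(i)$ in $i$'s ordering for which she has higher priority than its holder. Its position is at most $R+1$. Choose a cycle of the map $i\mapsto\mu^{-1}(s(i))$ and give each agent $i$ on it the object $s(i)$.

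Every object that changes hands goes to an agent of higher priority. Any object that $i$ prefers to her new one was previously held by $i$ or by an agent of higher priority than $i$. Hence the new allocation is equitable. Its total rank is larger, and its worst rank is $R$ or $R+1$. Repeating this step from $\da(P)$ reaches every value up to $n$. Smaller values are excluded by the optimality of $\da(P)$.
\end{proof}

\subsection{Rank distribution}

In a random market, the agents move down their lists together. Define
\[
f(s)=s-1+e^{-s},
\]
an increasing bijection of $[0,\infty)$. Superscripts on functions denote iteration.

\begin{theorem}[Equality]\label{thm:shape}
In a random market with any tie-breaking profile, with probability $1-O(n^{-2})$, every equitable allocation satisfies:
\begin{enumerate}
\item $\max_i r_i-\min_i r_i\le70\ln n$;
\item $\bigl|A_k/n-\bigl(1-e^{-f^{k-1}(\bar r)}\bigr)\bigr|\le n^{-1/3}$ for every $k\ge1$;
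\item $\frac1n\sum_i|r_i-k^*|<\frac32$, where $k^*$ is an integer nearest to $\bar r$.
\end{enumerate}
\end{theorem}

The theorems are proved in the Appendix. Here we establish the two identities behind them.

An \textbf{outline} is an allocation $\mu$ together with a vector $r$ of positive integers, one for each agent. For $k<r_i$, let
\[
O_{ik}=\{\mu(j): r_j>k,\text{ or } r_j=k \text{ and $j$ precedes $i$ in }\pi_{\mu(j)}\},
\]
and put $m_{ik}=|O_{ik}|$ and $d_{ik}=r_i-k$. An array $(\ell_{ik})$ of objects \textbf{realizes} the outline if $\ell_{ir_i}=\mu(i)$ and $\ell_{ik}\in O_{ik}$ for all $i$ and all $k<r_i$. We regard a profile as the array in which $\ell_{ik}$ is $i$'s $k$th choice. The outlines it realizes are exactly its equitable allocations with their rank vectors.

An \textbf{independent array} has infinitely many columns, and its entries are independent and uniform on $O$. The \textbf{weight} of an outline is the probability that such an array realizes it:
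\[
w=n^{-n}\prod_i\prod_{k<r_i}\frac{m_{ik}}n .
\]

\begin{lemma}[Removing repetitions]\label{lem:W}
A random profile realizes an outline with $\max_i r_i\le n$ with probability $wW$, where
\[
W=\prod_i\prod_{k<r_i}\frac{(1-d_{ik}/m_{ik})_+}{1-d_{ik}/n}\le1 .
\]
\end{lemma}

\begin{proof}
Reveal row $i$ backwards from position $r_i$, which contains $\mu(i)$ with probability $1/n$. The sets $O_{ik}$ contain $\mu(i)$ and grow as $k$ decreases. If the $d_{ik}$ entries revealed before position $k$ comply with the outline, they therefore all lie in $O_{ik}$. Position $k$ then complies with probability $(m_{ik}-d_{ik})/(n-d_{ik})\le m_{ik}/n$. Multiply over positions and rows.
\end{proof}

Columns $k<\min_i r_i$ impose no condition and contribute factors of $1$ to both $w$ and $W$.

Now draw an infinite sequence of independent uniform coupons of $n$ types. A draw is \textbf{new} if its type has not appeared before, and a \textbf{repeat} otherwise. Let $M(v)$ and $F(v)=v-M(v)$ be the numbers of new draws and repeats among the first $v$ draws. Let $\tau$ be the first $v$ with $M(v)=n$.

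\begin{lemma}[Coupon identity]\label{lem:coupon}
For every $\pi$ and every rank distribution $(V_k)$ with $V_1=T$, the outlines with this rank distribution have total weight
\[
\Pr\bigl(\tau\le T\text{ and }F^{k-1}(T)=V_k\text{ for all }k\ge1\bigr).
\]
\end{lemma}

\begin{proof}
At the start of column $k$, call the $A_k$ agents with $r_i\ge k$ \textbf{waiting} and their objects \textbf{open}. The outlines realized by an array can be built column by column. Each waiting agent must list an open object. We then \textbf{close} any subset of the objects so listed, giving each closed object $o$ to the $\pi_o$-first waiting agent who lists it. In an independent array, the conditional expected number of ways to close $A_k-A_{k+1}$ objects depends only on $n$, $A_k$, and $A_{k+1}$. The total weight is the product of these expectations, so it does not depend on $\pi$.

We may thus take $\pi$ to be common. In each column, let the waiting agents move one at a time, from last to first in the common order. If $m$ objects are currently open, the mover must list one of them, which has probability $m/n$. She then either takes it or passes. Rank vectors of total $T$ correspond bijectively to sequences of $T$ moves that contain $n$ takes and end in a take.

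Read such a sequence backwards, treating takes as new draws and passes as repeats. The $v$th move from the end has factor $M(v)/n$. For a pass, this is the probability of a repeat. The factors of the takes multiply to $n!/n^n$, as do the probabilities of the $n$ new draws. So the weight of the rank vector is the probability of its pattern of new draws and repeats, and the patterns that arise are those with $\tau\le T$. Column $k$ starts with $V_k$ moves remaining and contains $A_k=M(V_k)$ moves. Hence $V_{k+1}=F(V_k)$.
\end{proof}

In particular, the expected number of equitable allocations with any given total rank is at most one.

\subsection{Number and welfare}

For $0\le\alpha<\beta\le1$, let $S(\alpha,\beta)$ be the number of equitable allocations with $\alpha n<\bar r\le\beta n$. Then $S=S(0,1)$ counts all equitable allocations. Put $\gamma_n(\pi)=\E S/n^2$.

\begin{theorem}[Law of large numbers]\label{thm:count}
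There is an absolute constant $\gamma_0>0$ such that $\gamma_0\le\gamma_n(\pi)\le1$ for all $n$ and $\pi$. In random markets with any sequence of tie-breaking profiles, for fixed $0\le\alpha<\beta\le1$,
\[
\frac{S(\alpha,\beta)}{\gamma_n(\pi)\,n^2}\longrightarrow\beta-\alpha\qquad\text{in probability.}
\]
\end{theorem}

\begin{theorem}[The constant]\label{thm:constant}
Let $g=f^{-1}$. If the tie-breaking profile is common, then $\gamma_n(\pi)\to e^{-\Lambda}$, where
\[
\Lambda=\int_0^\infty e^{-s}\sum_{d\ge1}\frac{d}{e^{g^d(s)}-1}\,ds .
\]
Consequently, $S/n^2\to e^{-\Lambda}$ in probability.
\end{theorem}

Numerical integration gives $\Lambda\approx1.43$ and $e^{-\Lambda}\approx0.24$.

\begin{corollary}[A typical equitable allocation]\label{cor:random}
In a random market with any tie-breaking profile, choose two equitable allocations independently and uniformly. Their mean ranks, divided by $n$, converge in distribution to independent uniform variables on $[0,1]$. With probability tending to one, all agents strictly prefer the same one of the two.
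\end{corollary}

\begin{proof}
Given $P$, each normalized mean rank is at most $\beta$ with probability $S(0,\beta)/S$, which tends to $\beta$ in probability. This proves the first claim. With probability tending to one, the two mean ranks then differ by more than $140\ln n$, and part 1 of Theorem~\ref{thm:shape} gives the second claim.
\end{proof}

\section{Conclusion}

Under independent uniform preferences, Rawlsian equity determines how ranks are distributed around their mean, and it endorses about equally many allocations in each part of the welfare range. In these markets, the criterion itself delivers equality. A good outcome for the worst-off agent depends on selecting near the top of the lattice, as deferred acceptance does.

We have identified the limit of $\gamma_n(\pi)$ only for common tie-breaking. We leave open which tie-breaking profiles make it largest or smallest, the size of the fluctuations of $S$, and the effect of correlated preferences.

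\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Celis, P. (1986). \emph{Robin Hood Hashing}. PhD thesis, University of Waterloo.
\item Celis, P., P.-\AA. Larson, and J. I. Munro (1985). Robin Hood hashing. \emph{Proc. 26th FOCS}, 281--288.
\item Devroye, L., P. Morin, and A. Viola (2004). On worst-case Robin Hood hashing. \emph{SIAM J. Comput.} 33.
\item Ekici, \"O., S. Ertemel, and M. B. Yenmez (2026). Rawlsian equity: a new notion of fairness for the assignment problem. arXiv:2607.29080.
\item Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3.
\item Hoffman, C., A. Levy, and E. Mossel (2023). Stable matchings with correlated preferences. arXiv:2312.14813.
\item Irving, R. W., and P. Leather (1986). The complexity of counting stable marriages. \emph{SIAM J. Comput.} 15.
\item Knuth, D. E. (1976). \emph{Mariages stables}. Presses de l'Universit\'e de Montr\'eal.
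\item Lennon, C., and B. Pittel (2009). On the likely number of solutions for the stable marriage problem. \emph{Combin. Probab. Comput.} 18.
\item Lov\'asz, L. (1979). On the Shannon capacity of a graph. \emph{IEEE Trans. Inform. Theory} 25.
\item Mitzenmacher, M. (2014). A new approach to analyzing Robin Hood hashing. arXiv:1401.7616.
\item P\'apai, S. (2026). Singleton-attainability and transparent access in matching. arXiv:2609.27293.
\item Parfit, D. (1997). Equality and priority. \emph{Ratio} 10.
\item Pittel, B. (1989). The average number of stable matchings. \emph{SIAM J. Discrete Math.} 2.
\item Poblete, P. V., and A. Viola (2016). Robin Hood hashing really has constant average search cost and variance in full tables. arXiv:1605.04031.
\item Wilson, L. B. (1972). An analysis of the stable marriage assignment algorithm. \emph{BIT} 12.
\item Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.} 28.
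\end{list}}

\appendix
\section*{Appendix: Omitted proofs}

Throughout, $L=\lceil70\ln n\rceil$.

\subsection*{Proof of Theorem~\ref{thm:shape}}

We use two conditions on the coupon sequence. The second is needed only for the later theorems.
\begin{itemize}
\item[(C1)] $\tau\le5n\ln n$, and for all $v\ge0$,
\[
|M(v)-n(1-e^{-v/n})|\le n^{3/5}\quad\text{and}\quad M(v)\ge\min(v,n)/10 .
\]
\item[(C2)] $\tau\le n\ln(n\ln n)$, and $F(v)\le v^2(\ln n)^2/n$ for all $v\ge0$.
\end{itemize}

\begin{lemma}[Typical coupon sequences]\label{lem:typical}
Condition (C1) fails with probability $O(n^{-4})$, and (C2) fails with probability $O(1/\ln n)$.
\end{lemma}

\begin{proof}
Both bounds on $\tau$ follow from $\Pr(\tau>v)\le ne^{-v/n}$ for integer $v$. The mean of $M(v)$ is $n(1-e^{-v/n})+O(1)$, and changing one draw changes $M(v)$ by at most one. The bounded differences inequality therefore gives the approximation in (C1) for all $v\le5n\ln n$, with superpolynomially small failure probability. For larger $v$, it follows from the bound on $\tau$.

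The lower bound on $M(v)$ is trivial for $v\le10$, and for $v>n$ it follows from the case $v=n$. For $10<v\le n$, failure requires more than $0.9v$ repeats, each drawn when fewer than $v/10$ types have appeared. This has probability at most $2^v(v/(10n))^{0.9v}\le(v/n)^9\,4^{-0.9v}$, which sums to $O(n^{-9})$.

Finally, $\E F(v)\le v^2/(2n)$, so $F(v)>v^2(\ln n)^2/(4n)$ with probability at most $2/(\ln n)^2$. Apply this to the powers of two up to $2n$ and use the monotonicity of $F$. For $v>n$, the bound in (C2) is trivial.
\end{proof}

\begin{proof}[Proof of the theorem]
There are at most $n^2$ possible total ranks. By Lemmas~\ref{lem:W}--\ref{lem:typical}, with probability $1-O(n^{-2})$ every equitable allocation has $V_k=F^{k-1}(T)$ for some coupon sequence satisfying (C1) and $\tau\le T$. Fix such a sequence.

The difference $\max_i r_i-\min_i r_i$ is the number of $k$ with $0<A_k<n$, that is, with $0<V_k<\tau$. Since $F(v)\le v-\min(v,n)/10$, this number is at most $60\ln n+2<L$. This proves part 1.

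Write $V_{k+1}/n=f(V_k/n)+e_k$. By (C1), $|e_k|\le n^{-2/5}$. If $V_k=0$, then $e_k=0$. If $V_k\ge\tau$, then $|e_k|=e^{-V_k/n}$, and these terms form a geometric progression with ratio $e$. Hence $\sum_k|e_k|\le(L+2)n^{-2/5}$. As $f$ is $1$-Lipschitz,
\[
|V_k/n-f^{k-1}(\bar r)|\le(L+2)n^{-2/5}\qquad\text{for all }k.
\]
Part 2 follows because $A_k=V_k-V_{k+1}$ and $s-f(s)=1-e^{-s}$.

The inequality $e^y\le1+(e-1)y$ at $y=e^{-s}$ gives $e^{f(s)}-1\le(e^s-1)/e$. Thus $f^k(s)\le\ln(1+e^{s-k})$, a bound also obtained by Poblete and Viola (2016). With $\delta=\bar r-k^*\in[-\frac12,\frac12]$,
\[
\frac1n\sum_i|r_i-k^*|=\frac{2V_{k^*+1}}n-\delta\le2\ln\bigl(2\cosh(\delta/2)\bigr)+o(1)\le1.45+o(1).\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:count}}

Call an outline, or an allocation with its ranks, \textbf{tight} if
\[
\max_i r_i-\min_i r_i<L\qquad\text{and}\qquad\sum_i\bigl(r_i-\min_j r_j\bigr)\le n\ln(n\ln n).
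\]
Call a rank distribution \textbf{regular} if $V_k=F^{k-1}(T)$ for some coupon sequence satisfying (C1), (C2), and $\tau\le T$. Outlines with a regular distribution are tight, because the sum above is the largest $V_k$ below $\tau$.

We need three lemmas. The first shows that removing repetitions costs only a constant factor.

\begin{lemma}[Lower bound]\label{lem:lower}
Among the outlines with a given regular rank distribution and ranks at most $n$, the $w$-weighted average of $W$ is at least a positive absolute constant.
\end{lemma}

\begin{proof}
Choose one of these outlines with probability proportional to $w$, and then choose an independent array conditioned to realize it. Put
\[
\psi_{ik}=d_{ik}\Bigl(\frac1{m_{ik}}-\frac1n\Bigr),\qquad
\psi_k=\sum_{i:\,r_i>k}\psi_{ik},\qquad\psi=\sum_k\psi_k .
\]
The factors of $W$ are $\bigl(1-\psi_{ik}/(1-d_{ik}/n)\bigr)_+$, and $d_{ik}<L$ whenever $\psi_{ik}\ne0$. So $W\ge e^{-2\psi}$ if every $\psi_{ik}\le1/2$. By Markov's inequality, it suffices to show that this last event has probability $1-o(1)$ and that $\E\psi=O(1)$.

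Fix $k$ with $A_{k+1}>0$. Since $m_{ik}\ge A_{k+1}$ and $\sum_{i:\,r_i>k}d_{ik}=V_{k+1}$,
\begin{equation}\label{eq:early}
\psi_k\le\frac{V_{k+1}}n\cdot\frac{n-A_{k+1}}{A_{k+1}} .
\end{equation}
We also claim that
\begin{equation}\label{eq:late}
\E\psi_k\le\frac{3A_{k+1}}{A_k}+\frac{V_{k+2}}{A_{k+1}} .
\end{equation}
Write $p=A_k$ and $q=A_{k+1}$. Let $U\le q$ be the number of waiting agents whose entry in column $k$ is one of the $q$ objects that stay open. Given the outline, $\ell_{ik}$ is uniform on $O_{ik}$ for $r_i>k$. Hence $\E U=q\,\E\sum_{i:\,r_i>k}1/m_{ik}$.

Now condition instead on the construction before column $k$ and on the $p-q$ objects closed in column $k$. As in Lemma~\ref{lem:coupon}, the weight of the later columns depends only on the rank distribution. So column $k$ is uniform among the maps from waiting agents to open objects whose image contains those $p-q$ objects. From each such map, there are $U(p-q)$ ways to obtain another by redirecting one agent from an object that stays open to one that closes. There are at most $2q^2$ reverse operations, since at most $2q$ agents share a closing object with another agent. Thus $(p-q)\E U\le2q^2$. Together with $U\le q$, this gives $\E U/q\le3q/p$. Writing $d_{ik}=1+(d_{ik}-1)$ and using $\sum_{i:\,r_i>k}(d_{ik}-1)=V_{k+2}$ proves \eqref{eq:late}.

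For $v=V_{k+1}\ge n$, use \eqref{eq:early}. It vanishes if $v\ge\tau$, and otherwise is at most $10(v/n)(e^{-v/n}+n^{-2/5})$. The relevant values of $v$ are at least $n/10$ apart and at most $5n\ln n$, so these terms sum to $O(1)$.

For $0<V_{k+1}<n$, we have $V_k<2n$, and \eqref{eq:late} is at most $3\theta(V_k)+\theta(V_{k+1})$, where $\theta=F/M$. For $1\le v<2n$,
\[
\theta(v)\le20F(v)/v\le20\bigl(v/n+n^{-1/10}\bigr).
\]
The second inequality uses (C2) when $v\le n^{7/10}$, and (C1) with $f(s)\le s^2/2$ otherwise. Below $2n$, the sequence $(V_k)$ decreases geometrically, so these terms also sum to $O(1)$. Hence $\E\psi=O(1)$.

Finally, $\psi_{ik}>1/2$ requires $0<A_{k+1}<2L$. Then $V_{k+1}<20L$, so $V_{k+2}=0$ by (C2). This identifies at most one $k$. For this $k$, we have $F(V_k)\ge1$, so $A_k\ge\sqrt n/(10\ln n)$ by (C1) and (C2). Now \eqref{eq:late} gives $\E\psi_k=o(1)$, as required.
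\end{proof}

The second lemma limits how many equitable allocations can cluster at one level.

\begin{lemma}[Nearby pairs]\label{lem:pairs}
Let $H=\lceil n^{9/10}\rceil$, and let $Z$ be the number of ordered pairs of tight equitable allocations, not necessarily distinct, whose total ranks differ by at most $H$. Then $\E Z=O\bigl(n^{19/5}(\ln n)^3\bigr)$.
\end{lemma}

\begin{proof}
We sum over pairs of tight outlines $(\mu,r)$ and $(\nu,r')$ whose totals differ by at most $H$ and that some profile realizes together. If $k_0$ is the least rank in such a pair, all its ranks lie in $[k_0,k_0+2L)$. Put $\rho_i=\min(r_i,r'_i)$ and $\Delta=\sum_i|r_i-r'_i|$.

\medskip\noindent\emph{Step 1: passing to an independent array.}
For $k<\rho_i$, the permitted sets $O_{ik}\cap O'_{ik}$ are nested and contain the object prescribed at position $\rho_i$. As in Lemma~\ref{lem:W}, positions $k_0,\dots,\rho_i$ of row $i$ comply with at most the probability they have in an independent array. Reveal the remaining $|r_i-r'_i|$ constrained positions one at a time. Each is uniform on at least $n-2L$ objects. So a random profile realizes the pair with at most $(1-2L/n)^{-\Delta}$ times the probability that an independent array does.

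\medskip\noindent\emph{Step 2: eliminating the tie-breaking profile.}
At the start of a column, give an agent type $a$, $b$, $c$, or $z$ according as she is waiting in both outlines, only in the first, only in the second, or in neither. Classify objects in the same way according to where they are open.

Suppose agent $i$ holds $o$ in the join, say $o=\mu(i)$ and $r_i=\rho_i$. Either she also holds $o$ under $\nu$, or she envies its holder, whose rank must then be at least $\rho_i$. So $o$ ceases to have type $a$ in column $\rho_i$, where the type-$a$ agent $i$ lists it. Since the join is a bijection, there are equally many agents and objects of type $a$ at the start of each column, and hence equally many of each type. Denote these numbers by $a,b,c,z$.

In a column, type-$a$ agents must list type-$a$ objects. Type-$b$ agents must list objects of type $a$ or $b$, and type-$c$ agents objects of type $a$ or $c$. Given the entries, a continuation of the pair is determined by the objects' new types, since $\pi$ then determines the holders. An object of type $b$ or $c$ can change to $z$, and an object of type $a$ can change to $b$, $c$, or $z$. In each case, an agent of the object's current type must list it. For an upper bound, we allow all such changes.

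To count them, process the type-$b$ agents, then the type-$c$ agents, and then the type-$a$ agents, attributing each change to the last agent of the object's type who lists it. A column that starts in state $(a,b,c,z)$ thus consists of $b$ moves of type $b$, then $c$ of type $c$, and then $a$ of type $a$. The expected number of ways to reach a given state is the total weight of the move sequences leading to it. Here the weights of successive moves multiply and are evaluated at the current state:
\[
\begin{array}{c|c|c|c}
\text{move}&\text{outcome}&\text{weight}&\text{adjusted weight}\\\hline
a&\text{no change}&a/n&a/n\\
a&a\to x,\ \ x\in\{b,c,z\}&a/n&(x+1)/n\\
b&\text{no change}&(a+b)/n&(a+b)/n\\
b&b\to z&b/n&(z+1)/n
\end{array}
\]
The $c$-moves are symmetric to the $b$-moves. The last column is used in Step 3.

Let $\Delta_b$ and $\Delta_c$ be the total numbers of $b$- and $c$-moves. For the pairs being counted, $\Delta_b+\Delta_c=\Delta$, and $\Delta_b-\Delta_c$ is the difference of the total ranks. The first change of state occurs in column $k_0$. From then on there are at most $2L$ columns. By tightness, they contain at most $\sum_i(\rho_i-k_0+1)\le n+n\ln(n\ln n)$ moves of type $a$.

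\medskip\noindent\emph{Step 3: a Markov chain.}
There are at most $n^2$ choices for the move that makes the first change and three choices for its outcome. All weights up to and including this move equal $1$. For later moves, the adjusted weight is the weight multiplied by the ratio of the new to the old value of $a!\,b!\,c!\,z!$. This quantity starts at $(n-1)!$ and ends at $n!$. So the weight of a sequence is $1/n$ times its adjusted weight.

The adjusted weights sum to $1+3/n$ at an $a$-move, to $1+(1-c)/n$ at a $b$-move, and to $1+(1-b)/n$ at a $c$-move. Divide by these sums and choose the outcome of the first change uniformly. This defines a Markov chain, which records its position in the current column and ends when $z=n$. Let
\[
\Gamma=\sum_{b\text{-moves}}c+\sum_{c\text{-moves}}b,
\]
and let $\mathcal R$ be the event that the chain ends within $2L$ columns and $|\Delta_b-\Delta_c|\le H$. For the sequences being counted, the factors $1+3/n$ multiply to at most $e^3(n\ln n)^3$. Also $(1-2L/n)^{-\Delta}e^{\Delta/n}\le e^{4L\Delta/n}$. Therefore
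\begin{equation}\label{eq:Z}
\E Z\le n^2\cdot\frac3n\cdot e^3(n\ln n)^3\cdot\max\E\Bigl[\mathbf 1_{\mathcal R}\,e^{(4L\Delta-\Gamma)/n}\Bigr],
\end{equation}
where the maximum is over the position of the first change. It remains to show that the last expectation is $O(n^{-1/5})$. Stop the chain after $2L$ columns. It then makes at most $2Ln$ moves, and the integrand is at most $e^{8L^2}$.

\medskip\noindent\emph{Step 4: the urn.}
Put $t=n-a$, $X=(b+1)/(t+3)$, and $Y=(c+1)/(t+3)$. Let $X_0,Y_0$ be the values of $X,Y$ when $t$ first reaches $t_0=\lceil n^{1/3}\rceil$, as it must on $\mathcal R$.

The expected change in $X$ is zero at an $a$-move, and $X$ is unchanged by a $c$-move. A $b$-move lowers $X$ by $1/(t+3)$ with probability $(z+1)/(n-c+1)\le(t+3)/n$, so the expected change lies in $[-1/n,0]$. Every move changes $X$ by at most $1/(t+3)$, and changes it with probability at most $(t+3)/n$. After $t$ reaches $t_0$, the martingale part of $X$ thus has increments bounded by $B=1/t_0$ and total conditional variance at most $\sigma^2=2L/t_0$.

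By Freedman (1975), such a martingale ever deviates from its initial value by $\varepsilon$ with probability at most $2\exp(-\varepsilon^2/(2\sigma^2+2B\varepsilon))$. Take $\varepsilon=n^{-1/8}$. Outside an event of probability at most $4\exp(-n^{1/12}/(5L))$, whose contribution to \eqref{eq:Z} is negligible, we have at all these times
\begin{equation}\label{eq:X}
X_0-\varepsilon-\frac{\text{number of $b$-moves so far}}n\le X\le X_0+\varepsilon,
\end{equation}
and likewise for $Y$. Assume these inequalities and $\mathcal R$.

Suppose first that $\Delta\le3H$, so that the integrand is $O(1)$. At the end, $X=Y=1/(n+3)$, so \eqref{eq:X} gives $X_0,Y_0\le4n^{-1/10}$. Before $t$ reaches $t_0$, there are at most $2Lt_0$ moves of types $b$ and $c$. The probability that any of them changes the state is at most $2Lt_0(t_0+3)/n=O(Ln^{-1/3})$. Until such a change, $(b+1,c+1,z+1)$ evolves as a P\'olya urn started from $(1,1,1)$. After $t_0$ draws from that urn, $(b,c,z)$ is uniform on the $\binom{t_0+2}2$ nonnegative integer triples with sum $t_0$. This case therefore has probability $O(n^{-1/5})+O(Ln^{-1/3})=O(n^{-1/5})$.

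Suppose instead that $\Delta>3H$, so that $\Delta_b,\Delta_c>H$. For any integer $u$ with $n/(10L)\le u\le n$, the upper bound in \eqref{eq:X} gives $b\le(u+3)(X_0+\varepsilon)$ as long as $t\le u$. This also holds before $t$ reaches $t_0$, because $t_0\le u\varepsilon$. So at most $2L(u+3)(X_0+\varepsilon)$ moves of type $b$ occur while $t\le u$.

Taking $u=n$ gives $X_0\ge n^{-1/10}/(3L)$, and in particular $\varepsilon=o(X_0)$. Taking $u=\lceil n/(10L)\rceil$ shows that at most $nX_0/4$ moves of type $b$ have occurred when $t$ reaches this value. At that moment, \eqref{eq:X} gives $X\ge X_0/2$, so $b\ge n^{4/5}$. Likewise, $c\ge n^{4/5}$.

Both numbers must return to zero. Before the first of them falls below $n^{4/5}/2$, at least $n^{4/5}/2-1$ moves of its type occur, and each adds at least $n^{4/5}/2$ to $\Gamma$. The integrand is then at most $\exp(8L^2-n^{3/5}/5)$, which is negligible.
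\end{proof}

The third lemma separates distant levels.

\begin{lemma}[Distant columns]\label{lem:far}
Two real functions of a random profile that depend on disjoint sets of $K$ columns each have correlation at most $K/(n-K)$ in absolute value.
\end{lemma}

\begin{proof}
The maximal correlation of two random elements is the supremum of the correlations between real functions of them. For independent pairs $(U_i,U'_i)$, the maximal correlation of $(U_i)_i$ and $(U'_i)_i$ is the largest of those of the individual pairs (Witsenhausen, 1975). It thus suffices to treat one row.

The objects in the two sets of positions form a uniform pair of disjoint $K$-sets. Given these sets, their internal orders are independent and uniform, so averaging over the orders preserves the covariance and does not increase either variance. The maximal correlation is therefore the largest absolute nontrivial eigenvalue of the disjointness graph on $K$-sets, divided by its degree. The eigenvalues are $(-1)^j\binom{n-K-j}{K-j}$ for $0\le j\le K$, with $j=0$ corresponding to constant functions (Lov\'asz, 1979). The required ratio is attained at $j=1$ and equals $K/(n-K)$.
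\end{proof}

\begin{proof}[Proof of the theorem]
Each total rank contributes at most $1$ to $\E S$, so $\gamma_n\le1$. By Lemmas~\ref{lem:W}--\ref{lem:typical}, the expected number of equitable allocations that are not tight is $O(n^2/\ln n)$. Let $S^*(\alpha,\beta)$ count the tight ones with $\alpha n<\bar r\le\beta n$.

Adding a constant to all ranks changes neither $w$ nor $W$, provided the ranks remain in $[1,n]$. Hence the expected number of tight equitable allocations with $h-1<\bar r\le h$ is the same for all integers $L<h\le n-L$. Call it $\gamma'n$. Then
\[
\E S^*(\alpha,\beta)=(\beta-\alpha)\gamma'n^2+O(Ln),\qquad\gamma_n=\gamma'+o(1).
\]
For each total $T$ in this middle range, (C1) implies $\tau\le T$, so the regular rank distributions carry weight $1-o(1)$. Lemma~\ref{lem:lower} now bounds $\gamma'$ below by a positive constant. Since $S\ge1$, we can choose $\gamma_0$ to cover small $n$ as well.

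Divide the totals in $(\alpha n^2,\beta n^2]$ into blocks of $H$ consecutive integers, the last possibly shorter. Let $S_q$ count the tight equitable allocations in block $q$, so that $\sum_qS_q^2\le Z$. Whether an outline is realized depends only on the columns from its least to its greatest rank. Thus $S_q$ is a function of $2L$ consecutive columns around the mean ranks of its block.

Each of these windows meets $O(Ln/H)$ others. For each of the remaining $O(n^2/H)$ blocks, Lemma~\ref{lem:far} bounds the correlation with $S_q$ by $O(L/n)$. Using $2xy\le x^2+y^2$ and Lemma~\ref{lem:pairs}, we obtain
\[
\operatorname{Var}S^*(\alpha,\beta)=O(Ln/H)\sum_q\E S_q^2=O\bigl(n^{39/10}(\ln n)^4\bigr)=o(n^4).
\]
Chebyshev's inequality for the tight allocations and Markov's inequality for the others complete the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:constant}}

\begin{proof}
Fix a total $T$ with $Ln<T\le(n-L)n$. Under common tie-breaking, the proof of Lemma~\ref{lem:coupon} identifies rank vectors of total $T$ with coupon patterns, and $m_{ik}=M(v)$ when the pass $(i,k)$ is the $v$th move from the end. Conditions (C1) and (C2) hold with probability $1-o(1)$, and they ensure that $\tau\le T$ and that all ranks are at most $n$. Since $0\le W\le1$ and the other totals contribute $O(Ln)$ to $\E S$, it suffices to show that $W\to e^{-\Lambda}$ uniformly under these conditions. So fix, for each $n$, any such total and any coupon sequence satisfying them.

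If an agent passes at position $v$, counted from the end, then each other waiting agent moves once before she moves again. Her next move is thus at $v-M(v)=F(v)$. Let $G(u)$ be the position of the $u$th repeat, so that $F(G(u))=u$. The agent who takes an object at position $u$ passes at those of $G(u),G^2(u),\dots$ that are at most $T$. Because $M=n$ beyond $T$, the sum $\psi$ from Lemma~\ref{lem:lower} is
\[
\psi=\sum_{u\text{ new}}\ \sum_{d\ge1}d\Bigl(\frac1{M(G^d(u))}-\frac1n\Bigr).
\]
Nonzero terms have $d<L$. By (C1) and (C2), every repeat $v$ has $M(v)\ge\sqrt n/(10\ln n)$. The terms are therefore uniformly $o(1)$, and $-\ln W=(1+o(1))\psi$.

For $p\in(0,1)$, let $u_p\ge pn$ be the position of the $\lceil pn\rceil$th new draw. Then
\[
\psi=\int_0^1\sum_{d\ge1}d\,\varphi_d(p)\,dp,\qquad\text{where }\varphi_d(p)=\frac n{M(G^d(u_p))}-1 .
\]
By (C1), $u_p/n\to s=-\ln(1-p)$ and $|F(v)/n-f(v/n)|\le n^{-2/5}$ for all $v$. Hence, for fixed $p$ and $d$, we have $G^d(u_p)/n\to g^d(s)$ and $\varphi_d(p)\to1/(e^{g^d(s)}-1)$. It remains to justify taking the limit inside the sum and the integral.

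For $p\le n^{-1/10}$, (C2) gives $G(u_p)\ge n\sqrt p/\ln n$, so $\varphi_d(p)\le10(\ln n)/\sqrt p$. This range contributes $O(L^3n^{-1/20})=o(1)$.

For $p>n^{-1/10}$, the inequality $F(v)\le v^2/(2n)+n^{3/5}$ gives $G(u_p)\ge n\sqrt p$. Moreover, $G(v)=v+M(G(v))\ge v+\min(v,n)/10$. Thus $G^d(u_p)/n\ge x_d$, where $x_1=\sqrt p$ and $x_{d+1}=x_d+\min(x_d,1)/10$. By (C1),
\[
\varphi_d(p)\le10\,p^{-1/2}\bigl(e^{-x_d}+n^{-2/5}\bigr).
\]
As only $d<L$ matters, the term $n^{-2/5}$ contributes $O(L^2n^{-2/5})=o(1)$. The sequence $x_d$ reaches $1$ within $O(\ln(e/p))$ steps and then grows linearly. Therefore $p^{-1/2}\sum_d d\,e^{-x_d}=O\bigl(p^{-1/2}\ln^2(e/p)\bigr)$, which is integrable on $(0,1)$.

Dominated convergence and the substitution $p=1-e^{-s}$ give $\psi\to\Lambda<\infty$. Hence $\gamma_n\to e^{-\Lambda}$, and Theorem~\ref{thm:count} gives $S/n^2\to e^{-\Lambda}$ in probability.
\end{proof}

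\end{document}
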